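\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\TS}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Edim}{Edim}
\DeclareMathOperator{\Sdim}{Sdim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\rem}{rem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Logarithmic Eluder Dimension for Neural Networks\\ with Analytic Activations}
\author{Claude}
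\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the eluder dimension of a smooth neural network grows as the accuracy $\eps$ tends to zero. For every fixed architecture with bounded weights and inputs, and every non-constant real analytic activation (such as tanh, sigmoid, Softplus, GELU, SiLU or Mish), it is $\Theta(\log(1/\eps))$, as for linear models. The star number, the disagreement coefficient and the total sensitivity are bounded uniformly over all scales and all distributions. Polynomial approximation gives only $\mathcal O(\log^{d+1}(1/\eps))$ for the eluder dimension on $d$-dimensional inputs, and we show that no embedding in a generalized linear model or a kernel ball can give our bounds. If the activation is piecewise analytic but not analytic, a shallow network already has eluder dimension at least a power of $1/\eps$. The proofs rest on a \L ojasiewicz inequality with exponent one that is uniform over all data sets. The constants depend on the hypothesis space and are not explicit.
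\end{abstract}

\section{Introduction}

This article concerns the cost of exploration when rewards are modelled by a neural network. A learner that collects its own data has to extrapolate, since two hypotheses that nearly agree on its past queries may disagree on the next one. The \emph{eluder dimension} of Russo and Van Roy \cite{RV} counts how many times this can happen at accuracy $\eps$. Together with its non-sequential version, the \emph{star number} \cite{FRSX}, it governs a large part of the theory of bandits and reinforcement learning with general function approximation \cite{OV,WSY,AJZ}.

For linear models in dimension $k$, these quantities are $\mathcal O(k\log(1/\eps))$ and $\mathcal O(k)$. Few other examples are understood. Li, Kamath, Foster and Srebro \cite{LKFS} raised the problem of deciding which classes have small eluder dimension, and asked whether they are all essentially generalized linear. The counterexamples they found are Boolean. For a single ReLU unit, both quantities grow like a power of $1/\eps$ \cite{DYM,LKFS}.

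Networks with smooth activations fall between these results. To our knowledge the order of their eluder dimension was open, as was the boundedness of their star number, even for one tanh unit with a trainable output layer. Does such a network behave like a linear model, or does its nonlinearity have a cost that grows with the accuracy? We show that it behaves like a linear model, at any fixed depth and width.

The idea comes from work of Tepakbong, Zhou and Zhou on classification \cite{TZZ}. They use the \L ojasiewicz inequality to pass from a small mean squared error to a small uniform error, so that the tame geometry of the network replaces assumptions of identifiability and curvature. The eluder dimension concerns the same passage from averages to pointwise values. However, the constant and the exponent in \cite{TZZ} depend on the data distribution, and an exploring learner changes that distribution in every round. Our main task is to find a form of the inequality which does not depend on it.

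\subsection{Related works}

The available upper bounds for real-valued classes on infinite domains come from three sources:
\begin{itemize}
\item \emph{Generalized linear models} with a fixed link whose derivative is bounded above and below have eluder dimension $\mathcal O(\log(1/\eps))$ \cite{RV,OV,LKFS}. This covers polynomial activations, through monomial features.
\item For \emph{kernel balls}, the eluder dimension is equivalent to the information gain \cite{HKLL}.
\item \emph{Approximation} reduces other classes to the linear case. An analytic network on $[0,1]^d$ is within $\eps^{\mathcal O(1)}$ of a polynomial of degree $\mathcal O(\log(1/\eps))$, and the linear argument then gives $\mathcal O(\log^{d+1}(1/\eps))$. This routine estimate is the best we know of for the networks considered here.
\end{itemize}

Total sensitivity was introduced by Langberg and Schulman \cite{LS}. In \cite{WSY} it is bounded, in a truncated form, by the eluder dimension times logarithmic factors. Sums of online sensitivities serve as generalized eluder dimensions in \cite{GWZ,AJZ}.

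Analytic geometry has been applied to learning in other ways. Sontag \cite{Son} shows that finitely many exact measurements identify an analytic model, Watanabe \cite{Wat} uses finite generation of analytic ideals in Bayesian asymptotics, and Dinh and Ho \cite{DH} use the \L ojasiewicz inequality for feature selection. Kratsios et al.\ \cite{Kra} derive PAC learnability from o-minimal definability, and suggest extending that approach to other dimensions. Definability cannot suffice for our purpose, because ReLU is definable.

Several of our tools are classical. Choosing a basis of maximal determinant is the barycentric spanner construction of Awerbuch and Kleinberg \cite{AK}. Lemma~\ref{lem:size} is the Bautin ideal argument, for which see \cite{FY}. Dividing by the largest coefficient before applying the Weierstrass theorems is the method of Denef and van den Dries \cite{DvdD}; see also \cite{CL}. Lemmas~\ref{lem:finite} and \ref{lem:least} are in the spirit of the finiteness theorems over valuation rings of \cite{RG}, but are proved directly.

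\subsection{Our Contributions}

We consider any class that is jointly analytic in a bounded parameter and a bounded input.
\begin{itemize}
\item Theorem~\ref{thm:spanner} shows that every weighted data set contains boundedly many points which control, up to a constant factor, the difference of any two hypotheses on the whole set.
\item Theorem~\ref{thm:potential} bounds the total sensitivity, and extends the elliptical potential lemma of linear bandits to these classes with a single logarithm. The bounds on the eluder dimension, star number and disagreement coefficient follow in Theorem~\ref{thm:upper}.
\item Theorem~\ref{thm:lower} gives a matching lower bound for networks, and shows that among piecewise analytic activations the logarithmic rate characterizes the analytic ones. Proposition~\ref{prop:separation} shows that the upper bounds cannot be inherited from a generalized linear model or a kernel ball.
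\item Corollaries~\ref{cor:bandit} and \ref{cor:active} give consequences for bandits and for agnostic active regression.
\end{itemize}
All bounds hold at every scale and every sample size. Their constants come from compactness arguments, and we make no claim about their growth with the input dimension or the size of the network.

\subsection{Notations}
\paragraph{Norms:} For a finite Borel measure $\mu$ we write $\|g\|_\mu^2:=\int g^2\,d\mu$. We write $\mathbb D_r:=\{u\in\C^p:|u|_\infty<r\}$, and $\|h\|_r$ for the supremum of $|h|$ on $\mathbb D_r$.
\paragraph{Other Symbols:} We set $[N]:=\{1,\dots,N\}$. The supremum of an empty set of non-negative numbers is $0$. The letter $C$ denotes a constant that depends only on the hypothesis space, unless stated otherwise.

\section{Problem setting}

\subsection{Hypothesis Spaces of Parametric Functions}

Let $\Theta\subset\R^P$, $\X\subset\R^d$ and $f:\Theta\times\X\to\R$. The hypothesis space and its set of differences are
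\[
\F:=\{f(\theta,\cdot):\theta\in\Theta\},\qquad \D:=\{f_1-f_2:f_1,f_2\in\F\}.
\]
Our main example is the class $\NN_\sigma(\mathbf a,R)$ of fully connected networks
\[
T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1\quad\text{on }\X=[0,1]^d.
\]
Here $L\ge2$, the architecture is $\mathbf a=(a_0,\dots,a_L)$ with $a_0=d$ and $a_L=1$, and the affine maps $T_l:\R^{a_{l-1}}\to\R^{a_l}$ have all coefficients in $[-R,R]$, where $R\ge1$.

\subsection{Complexity Measures}

\begin{definition}[Eluder dimension and star number]
The eluder dimension $\Edim(\F,\eps)$ is the supremum of the integers $N$ for which there are $\eps'\ge\eps$, $x_1,\dots,x_N\in\X$ and $g_1,\dots,g_N\in\D$ with
\begin{equation}\label{eq:eluder}
|g_t(x_t)|>\eps',\qquad \sum_{s<t}g_t(x_s)^2\le\eps'^2\qquad(t\in[N]).
\end{equation}
The star number $\Sdim(\F,\eps)$ is defined in the same way, with the sum taken over $s\ne t$.
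\end{definition}

Clearly $\Sdim\le\Edim$. The versions in \cite{FRSX,LKFS} fix one of the two functions in each difference, and are therefore no larger. Our lower bounds always take that function to be $0$, so all results hold for both versions.

\begin{definition}[Sensitivity]
For a finite Borel measure $\mu$ on $\X$ and $x\in\supp\mu$, let
\[
s_\mu(x):=\sup\left\{\frac{g(x)^2}{\|g\|_\mu^2}:g\in\D,\ \|g\|_\mu>0\right\}.
\]
The total sensitivity of $\F$ is $\TS:=\sup_\mu\int s_\mu\,d\mu$.
\end{definition}

A continuous $g$ with $\|g\|_\mu=0$ vanishes on $\supp\mu$. Hence $g(x)^2\le s_\mu(x)\|g\|_\mu^2$ for all $g\in\D$ wherever $s_\mu(x)$ is finite.

\subsection{Technical Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] The sets $\Theta$ and $\X$ are compact.
\item[\textbf{(A2)}] The function $f$ is real analytic on an open neighborhood of $\Theta\times\X$.
\end{itemize}

\begin{remark}
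Both assumptions hold for $\NN_\sigma(\mathbf a,R)$ when $\sigma$ is analytic on $\R$. They also allow convolutions, residual connections, softmax attention with a fixed context length, and layer normalization with a positive offset. The parametrization may be redundant or singular. Some bound on the weights is necessary: without one, two tanh units approximate the indicator of any interval, and the star number is infinite.
\end{remark}

\section{Main results}

\subsection{A uniform \L ojasiewicz inequality for analytic classes}

\begin{theorem}\label{thm:spanner}
Assume (A1) and (A2). There are $m\in\N$ and $C_0\ge1$ with the following property. For all $N$, all $x_1,\dots,x_N\in\X$ and all weights $w_1,\dots,w_N\ge0$, there is a set $I\subset[N]$ with $|I|\le m$ such that
\begin{equation}\label{eq:spanner}
\max_{i\in[N]}w_i|g(x_i)|\le C_0\max_{i\in I}w_i|g(x_i)|\qquad\text{for all }g\in\D.
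\end{equation}
\end{theorem}

If the two sides of \eqref{eq:spanner} vanish at the same parameters, the classical \L ojasiewicz inequality compares them with an exponent and a constant that depend on the data. Theorem~\ref{thm:spanner} says that for a suitable $I$ the exponent is one and the constant is independent of the data. It can also be read as the existence of barycentric spanners in a class whose linear span has infinite dimension.

The next result is the corresponding statement for averages, first for one measure and then for a growing sequence of measures.

\begin{theorem}\label{thm:potential}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] The total sensitivity satisfies $\TS\le2C_0^2m(m+1)$.
\item[(ii)] For all $\lambda>0$ and all finite Borel measures $\nu_1,\dots,\nu_T$ on $\X$, with $W:=\sum_t\nu_t(\X)$,
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\min\{1,\omega_t\}\le C\log\left(2+\frac W\lambda\right),\qquad\text{where }\ \omega_t:=\sup_{g\in\D}\frac{\|g\|_{\nu_t}^2}{\lambda+\sum_{s<t}\|g\|_{\nu_s}^2}.
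\end{equation}
\end{itemize}
\end{theorem}

For linear models and point masses, \eqref{eq:potential} is the elliptical potential lemma \cite{APS}, whose proof follows the determinant of the design matrix. No such matrix is available here. We instead attach a scale to each new query, namely its distance to the combinations of earlier queries with bounded holomorphic coefficients. We then show that only boundedly many informative queries can share a scale.

\subsection{Eluder dimension of neural networks}

\subsubsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2); for example, let $\F=\NN_\sigma(\mathbf a,R)$ with $\sigma$ analytic. Then for all $0<\eps\le1$,
\[
\Edim(\F,\eps)\le C\log(2/\eps),\qquad \Sdim(\F,\eps)\le2\TS<\infty.
\]
Moreover, for every probability measure $\mu$ on $\X$ and all $\gamma,\eps>0$,
\begin{equation}\label{eq:dis}
\frac{\gamma^2}{\eps^2}\,\mu\big\{x:\ |g(x)|>\gamma\text{ for some }g\in\D\text{ with }\|g\|_\mu\le\eps\big\}\le\TS.
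\end{equation}
\end{theorem}

Inequality \eqref{eq:dis} bounds the value function disagreement coefficient of \cite{FRSX} uniformly over distributions and scales.

\subsubsection{Lower bounds}

We say that $\sigma$ has a \emph{corner of order} $k\ge1$ at $y_0$ if there are functions $\sigma_-,\sigma_+$, analytic near $y_0$, such that locally $\sigma=\sigma_-$ for $y\le y_0$ and $\sigma=\sigma_+$ for $y\ge y_0$, and $\sigma_+-\sigma_-$ vanishes to order exactly $k$ at $y_0$. ReLU and LeakyReLU have a corner of order one. The standard ELU and softsign have a corner of order two.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] If $\sigma$ is analytic and non-constant, then $\Edim(\NN_\sigma(\mathbf a,R),\eps)\ge\log_2(1/\eps)-C$ for every $\mathbf a$ and $R$.
\item[(ii)] Suppose $\sigma$ has a corner of order $k$ at $y_0$. Let $\mathbf a=(d,k+2,1)$ and $R\ge|y_0|+1$. Then $\Sdim(\NN_\sigma(\mathbf a,R),\eps)\ge c\,\eps^{-1/k}$ for some $c>0$ and all small $\eps$.
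\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} give a dichotomy for non-constant activations that are analytic apart from corners. With no corner, the eluder dimension is $\Theta(\log(1/\eps))$ for every architecture. With a corner, it is at least a power of $1/\eps$ for some shallow architecture. For ReLU, stronger forms of (ii) are known \cite{DYM,LKFS}.

We next check that Theorem~\ref{thm:upper} lies outside the known families.

\begin{proposition}\label{prop:separation}
Let $\sigma$ be analytic and not a polynomial, and let $\F=\NN_\sigma((d,a_1,1),R)$ with $a_1\ge1$.
\begin{itemize}
\item[(i)] There are no $k\in\N$, feature map $\phi:\X\to\R^k$ and monotone link $\psi:\R\to\R$ such that every member of $\F$ has the form $\psi(\langle v,\phi(\cdot)\rangle)$.
\item[(ii)] Every convex class $\mathcal G\supset\F$, in particular every kernel ball containing $\F$, satisfies $\Sdim(\mathcal G,\eps)\to\infty$ and $\Edim(\mathcal G,\eps)/\log(1/\eps)\to\infty$ as $\eps\to0$.
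\end{itemize}
\end{proposition}

In the language of \cite{LKFS}, an ordinary tanh network has infinite monotone rank and logarithmic eluder dimension.

\subsection{Two applications: bandits and active regression}

Consider the following bandit problem. In round $t\le T$ the learner is shown a non-empty compact set $\X_t\subset\X$, which may depend on the past, and chooses $x_t\in\X_t$. It observes $f^*(x_t)$ plus conditionally centered $1$-sub-Gaussian noise, where $f^*\in\F$. Its regret is $\sum_tr_t$, with $r_t:=\max_{\X_t}f^*-f^*(x_t)$.

\begin{corollary}\label{cor:bandit}
Assume (A1) and (A2), and let $T\ge3$. With probability at least $1-2/T$, the optimistic least-squares algorithm of \cite{RV} satisfies $\sum_tr_t^2\le C\log^2T$. Its regret is then at most $C\sqrt T\log T$. If every suboptimal action loses at least $\delta>0$, the regret is at most $C\delta^{-1}\log^2T$.
\end{corollary}

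The dependence on $T$ is that of the standard bounds for linear bandits \cite{APS}. The second application has no dependence on the sample size or the accuracy.

\begin{corollary}\label{cor:active}
Assume (A1) and (A2). Given any pool $x_1,\dots,x_N\in\X$, there is a randomized learner that queries at most $m$ labels, non-adaptively, and returns $\hat f\in\F$ such that for every label vector $y\in\R^N$,
\[
\mathbb E\sum_{i=1}^N(\hat f(x_i)-y_i)^2\le C\min_{h\in\F}\sum_{i=1}^N(h(x_i)-y_i)^2.
\]
\end{corollary}

For comparison, the guarantee of \cite{GMH} concerns one neuron with a Lipschitz activation and has an additive error term. Its label complexity is explicit in $d$, which ours is not.

\section{Conclusion and discussion}

At a fixed architecture, an analytic network has the same order of eluder dimension as a linear model, and its star number and total sensitivity are bounded. A single corner in the activation can destroy these properties. Two questions remain.
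\begin{itemize}
\item \textbf{Explicit constants.} Under (A1) and (A2) alone, the constants cannot be bounded in terms of $P$ and $d$. If $\ell_0,\dots,\ell_N$ are the Lagrange polynomials of $N+1$ nodes in $[0,1]$, then $f(\theta,x)=\sum_{i\ge1}\ell_i(\theta)\ell_i(x)$ has $P=d=1$ and star number at least $N$ for $\eps<1$. We do not know whether the constants are polynomial in $d$ for tanh networks of fixed width and depth with bounded pre-activations.
\item \textbf{Signed averages.} Theorem~\ref{thm:potential} treats mean squared differences. Some reinforcement learning algorithms observe only averages $\int g\,d\nu$, in which cancellation can occur. Our argument does not cover them.
\end{itemize}

\section{Proofs}

\subsection{Preliminary results}

We use the following standard facts. The ring of convergent complex power series is a Noetherian local domain, so each of its ideals satisfies $\mathfrak I=\bigcap_k(\mathfrak I+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal (Krull's theorem). We also use the Weierstrass preparation and division theorems, and Montel's theorem \cite{GR}.

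Our uniform bounds are proved by studying a sequence of counterexamples. To avoid repeated extraction of subsequences, we fix a non-principal ultrafilter on $\N$. A statement holds for \emph{almost all} $n$ if the set of such $n$ is in the ultrafilter. Sequences that agree for almost all $n$ are identified, and limits are taken along the ultrafilter. Thus one of any finitely many exhaustive alternatives holds for almost all $n$, and every bounded sequence has a limit. A sequence with limit $0$ is called \emph{null}.

Let $\K$ be the field of complex sequences. We write $a\preceq b$ if $|a_n|\le M|b_n|$ for some real $M$ and almost all $n$, and $a\asymp b$ if also $b\preceq a$. Any two elements are comparable.

Let $\B_p$ be the ring of sequences $h=(h_n)$ of germs at $0\in\C^p$ such that, for some $r,M>0$ and almost all $n$, the germ $h_n$ is holomorphic on $\mathbb D_r$ with $\|h_n\|_r\le M$. In particular $\B_0$ is the ring of bounded sequences. The set $\K\B_p:=\{ah:a\in\K,\ h\in\B_p\}$ is an integral domain. For $\Sc\subset(\K\B_p)^k$, we denote by $\langle\Sc\rangle_p$ the set of finite combinations of members of $\Sc$ with coefficients in $\B_p$.

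\begin{definition}[Tame elements and families]
An element $h\in\K\B_p$ is \emph{tame} if $h_n=a_nF(c_n,\cdot)$, where $a\in\K$, $c$ is a null sequence of vectors, and $F(c,u)$ is a convergent power series that does not depend on $n$. A vector is tame if its entries are. A \emph{tame family} is a finite union of sets of the form
\[
\{aF(z,\cdot):\ z_n\in Z_n\text{ for all }n\},
\]
where $a\in\K$, $F$ is a vector of convergent power series, and the $Z_n$ are non-empty finite sets with $\max_{\zeta\in Z_n}|\zeta|_\infty$ null.
\end{definition}

Finitely many elements of $\K$ can be written as $a(\kappa_i+c_i)$, where $a$ is the largest of them, $\kappa_i\in\C$ and $c$ is null. By appending $c$ to the parameters, we see that tame elements form a $\K$-algebra. For the same reason, allowing a different scalar in each entry does not enlarge the class of tame families.

\begin{lemma}\label{lem:size}
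For every convergent series $F(c,u)$ there is a finite set $A$ of multi-indices with the following property. Let $h=aF(c,\cdot)$ with $c$ null, and let $b_n$ be a Taylor coefficient of $h_n$ of largest modulus among those indexed by $A$. Either $b=0$ and $h=0$, or
\[
h=b\,G(c',\cdot)\quad\text{with $b\ne0$, $G$ convergent, $c'$ null and }G(0,\cdot)\not\equiv0.
\]
\end{lemma}

\begin{proof}
Write $F=\sum_\alpha F_\alpha(c)u^\alpha$. The ideal generated by all $F_\alpha$ is generated by those with $\alpha$ in a non-empty finite set $A$. Let $\mathfrak I$ be the ideal they generate among series in $(c,u)$. Truncating in $u$ shows that $F\in\mathfrak I+\mathfrak m^k$ for all $k$. Hence $F=\sum_{\alpha\in A}F_\alpha(c)H_\alpha(c,u)$ with convergent $H_\alpha$.

If $b=0$, this gives $h=0$. Otherwise write $aF_\alpha(c)/b=\kappa_\alpha+c''_\alpha$ with $c''$ null, and put $c':=(c,c'')$ and $G:=\sum_{\alpha\in A}(\kappa_\alpha+c''_\alpha)H_\alpha$. One fixed Taylor coefficient of $h_n/b_n$ equals $1$ for almost all $n$. The same coefficient of $G(0,\cdot)$ therefore equals $1$.
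\end{proof}

We put $\size(h):=b$. For every sufficiently small $r$ we have $(\|h_n\|_r)_n\asymp b$. So the size does not depend on the representation, up to $\asymp$, and
\begin{equation}\label{eq:size}
\text{a tame $h$ belongs to $\B_p$}\iff\size(h)\preceq1.
\end{equation}
For $p\ge1$ we write $u=(u',u_p)$.

\begin{lemma}\label{lem:division}
Let $p\ge1$ and $\Delta=G(c,\cdot)$, where $c$ is null and $u_p\mapsto G(0,0,u_p)$ vanishes to finite order $D\ge0$ at $0$. Every $h\in\K\B_p$ has a unique decomposition
\[
h=q\Delta+\sum_{j<D}\rho_ju_p^j,\qquad q\in\K\B_p,\quad\rho_j\in\K\B_{p-1}.
\]
If $h\in\B_p$, then $q\in\B_p$ and $\rho_j\in\B_{p-1}$. If $h=aF(z,\cdot)$ with $z$ null, then $\rho_j=aR_j(c,z,\cdot)$ for convergent series $R_j$ that depend only on $F$ and $G$.
\end{lemma}

\begin{proof}
If $D=0$, then $\Delta$ is a unit of $\B_p$. Otherwise, by Weierstrass preparation in the variables $(c,u)$, we may discard a unit and assume that $G$ is monic of degree $D$ in $u_p$, with $G(0,0,u_p)=u_p^D$. For any small $r$, all $D$ roots lie in $|u_p|<r/4$ once $c$ and $u'$ are small enough.

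If $h\in\B_p$, choose $r$ so that the $\|h_n\|_r$ are bounded, and set
\[
q_n(u):=\frac1{2\pi i}\oint_{|\zeta|=r/2}\frac{h_n(u',\zeta)}{G(c_n,u',\zeta)}\,\frac{d\zeta}{\zeta-u_p}.
\]
These functions are uniformly bounded on a fixed smaller polydisc. By Cauchy's formula, $h_n-q_n\Delta_n$ is a polynomial of degree less than $D$ in $u_p$, and its coefficients are bounded by Cauchy's estimates. Multiplying by scalars gives existence in $\K\B_p$.

Uniqueness holds because a polynomial of degree less than $D$ with $D$ roots, counted with multiplicity, is zero. For the last claim, divide $F$ by $G$ among convergent series in $(c,z,u)$, substitute $(c_n,z_n)$, and use uniqueness.
\end{proof}

We write $\rem(h):=(\rho_j)_{j<D}$. By uniqueness, this map is $\K\B_{p-1}$-linear.

The next construction removes one variable. Let $e_1,\dots,e_\ell\in(\K\B_p)^k$ be tame, and let $J$ be a set of $\ell$ coordinates on which their determinant is non-zero. By Lemma~\ref{lem:size},
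\[
\det\nolimits_J(e_1,\dots,e_\ell)=b\Delta,\qquad\Delta=G(c,\cdot),\quad G(0,\cdot)\not\equiv0.
\]
If $p\ge1$, a linear change of the variable $u$ makes Lemma~\ref{lem:division} applicable to $\Delta$. This change preserves $\B_p$ and tameness. If $p=0$, then $\Delta$ is a unit of $\B_0$ and we set $D=0$.

Let $E$ be the set of vectors in $(\K\B_p)^k$ that lie in the span of the $e_i$ over the fraction field. For $v\in E$ define
\[
\Lambda_i(v):=b^{-1}\det\nolimits_J(e_1,\dots,e_{i-1},v,e_{i+1},\dots,e_\ell),\qquad \pi(v):=\big(\rem\Lambda_i(v)\big)_{i\le\ell}.
\]
Cramer's rule reads $\Delta v=\sum_i\Lambda_i(v)e_i$.

\begin{lemma}\label{lem:reduction}
Suppose that $\{e_1,\dots,e_\ell\}\subset\Sc\subset E$ and $\Lambda(\Sc)\subset\B_p^\ell$. A vector $v\in E$ belongs to $\langle\Sc\rangle_p$ if and only if
\[
\Lambda(v)\in\B_p^\ell\qquad\text{and}\qquad\pi(v)\in\big\langle\pi(u_p^jw):w\in\Sc,\ j<D\big\rangle_{p-1}.
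\]
When $D=0$, the second condition is omitted.
\end{lemma}

\begin{proof}
For necessity it suffices to treat $v=hw$ with $h\in\B_p$ and $w\in\Sc$. Then $\Lambda(v)=h\Lambda(w)\in\B_p^\ell$. Writing $h=q\Delta+\sum_j\rho_ju_p^j$ gives $\pi(v)=\sum_j\rho_j\pi(u_p^jw)$.

Conversely, the second condition gives $w'\in\langle\Sc\rangle_p$ with $\pi(w')=\pi(v)$; if $D=0$, take $w'=0$. The vector $\Lambda(v-w')$ lies in $\B_p^\ell$ and has zero remainder, so it equals $\Delta q$ with $q\in\B_p^\ell$. Cancelling $\Delta$ in Cramer's rule gives $v-w'=\sum_iq_ie_i$.
\end{proof}

\begin{lemma}\label{lem:finite}
Every tame family $\Sc\subset(\K\B_p)^k$ has a finite subset $\Sc_0$ with $\langle\Sc_0\rangle_p=\langle\Sc\rangle_p$.
\end{lemma}

\begin{proof}
We use induction on $p$, for all $k$ at once. Let $\ell$ be the rank of $\Sc$ over the fraction field. We may assume $\ell\ge1$. Choose $J$ so that some determinant $\det_J(v_1,\dots,v_\ell)$ with $v_i\in\Sc$ is non-zero.

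These determinants form a tame family, and one of them has maximal size. Indeed, on each of the finitely many pieces of that family, Lemma~\ref{lem:size} expresses the size through a fixed finite list of Taylor coefficients. For every $n$, we can maximize their largest modulus over the finite parameter set.

Let $e_1,\dots,e_\ell\in\Sc$ attain the maximum. Then $\Sc\subset E$, and $\Lambda(\Sc)\subset\B_p^\ell$ by \eqref{eq:size}. If $D=0$, which includes the case $p=0$, Lemma~\ref{lem:reduction} shows that the $e_i$ generate $\langle\Sc\rangle_p$.

Otherwise, the last part of Lemma~\ref{lem:division} shows that $\{\pi(u_p^jw):w\in\Sc,\ j<D\}$ is a tame family in $p-1$ variables. By induction, finitely many of its members generate the same module as the whole family. Let $\Sc_0$ consist of the corresponding vectors $w$ and the $e_i$. Lemma~\ref{lem:reduction}, applied to $\Sc_0$, shows that $\Sc\subset\langle\Sc_0\rangle_p$.
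\end{proof}

The last lemma says that the order of magnitude of the distance from a tame vector to such a module is attained.

\begin{lemma}\label{lem:least}
Let $\Sc,\Sc'$ be finite lists of tame vectors in $(\K\B_p)^k$, and let $v$ be a tame vector. The set
\[
\Omega:=\{\tau\in\K\setminus\{0\}:\ v\in\langle\Sc\cup\tau\Sc'\rangle_p\}
\]
is empty, or equals $\K\setminus\{0\}$, or has a least element for $\preceq$.
\end{lemma}

\begin{proof}
Call a subset of $\K\setminus\{0\}$ a \emph{segment} if it is defined by finitely many conditions $\tau\succeq a$ or $\tau\preceq a$, with $a\in\K$. Taking roots shows that a condition $a\tau^i\preceq a'\tau^j$ defines a segment. A non-empty segment has a least element or contains all sufficiently small $\tau$.

The set $\Omega$ is closed upwards for $\preceq$. It therefore suffices to show that $\Omega$ is a finite union of segments; it is then itself a segment, of one of the three stated kinds. We use induction on $p$.

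The span $E$ of $\Sc\cup\tau\Sc'$ does not depend on $\tau\ne0$. The claim is trivial if $E=0$ or $v\notin E$. Otherwise, let $\ell$ be its rank and fix $\ell$ coordinates $J$ on which it projects injectively. Consider the choices $\beta$ of $\ell$ members of the two lists with non-zero determinant $\delta_\beta$ on $J$. If $k_\beta$ of them come from $\Sc'$, the corresponding determinant for $\Sc\cup\tau\Sc'$ is $\tau^{k_\beta}\delta_\beta$. Let $I_\beta$ be the set of $\tau$ for which this determinant has maximal size. The $I_\beta$ are finitely many segments, and they cover $\K\setminus\{0\}$.

Fix $\beta$, and construct $\Delta,\Lambda,\pi$ from this basis at $\tau=1$. For any other $\tau$ we can keep the same $\Delta$. The two maps become $M_\tau\Lambda$ and $M_\tau\pi$, where $M_\tau$ divides by $\tau$ the components belonging to basis vectors from $\Sc'$. For $\tau\in I_\beta$, maximality and \eqref{eq:size} allow us to apply Lemma~\ref{lem:reduction}. After cancelling $M_\tau$ in its second condition, we find that $\tau\in\Omega$ exactly when
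\[
M_\tau\Lambda(v)\in\B_p^\ell\qquad\text{and}\qquad\pi(v)\in\langle\widetilde\Sc\cup\tau\widetilde\Sc'\rangle_{p-1}.
\]
Here $\widetilde\Sc$ and $\widetilde\Sc'$ list the vectors $\pi(u_p^jw)$, $j<D$, for $w$ in $\Sc$ and $\Sc'$ respectively. They are tame and do not depend on $\tau$.

The first condition defines a segment by \eqref{eq:size}. The second is absent if $D=0$, in particular if $p=0$, and otherwise defines a segment by induction. Hence $\Omega\cap I_\beta$ is a segment.
\end{proof}

\subsection{Upper bounds}

Throughout this section we put
\[
U:=\Theta\times\Theta\subset\R^p,\qquad Z:=\X\times[0,1],\qquad \Gamma(z,u):=w\big(f(\theta,x)-f(\theta',x)\big),
\]
where $p=2P$, $u=(\theta,\theta')$ and $z=(x,w)$. The set $Z\times U$ is compact, and $\Gamma$ extends holomorphically near each of its points.

\subsubsection{Proof of Theorem \ref{thm:spanner}}

We first prove a local statement. \emph{For each $(z_0,u_0)\in Z\times U$ there is $n\in\N$ such that every non-empty finite set $S\subset Z$ within distance $1/n$ of $z_0$ has a subset $S_0$ of at most $n$ points with}
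\[
\max_{z\in S}|\Gamma(z,u)|\le n\max_{z\in S_0}|\Gamma(z,u)|\qquad\text{for all $u\in U$ within distance $1/n$ of $u_0$.}
\]
Translate $(z_0,u_0)$ to the origin, and suppose that for every $n$ some set $Z_n$ violates the statement. The sequences $(\Gamma(z_n,\cdot))_n$ with $z_n\in Z_n$ form a tame family. By Lemma~\ref{lem:finite}, the module they generate is generated by finitely many of them, given by $z^1,\dots,z^k$.

For $n\ge k$ the subset $\{z_n^1,\dots,z_n^k\}$ fails, so there are $z_n\in Z_n$ and $u_n\to0$ with
\[
|\Gamma(z_n,u_n)|>n\max_i|\Gamma(z_n^i,u_n)|.
\]
On the other hand, for almost all $n$ we have $\Gamma(z_n,\cdot)=\sum_iq_{i,n}\Gamma(z_n^i,\cdot)$ on a fixed polydisc, with uniformly bounded $q_{i,n}$. Evaluating at $u_n$ gives a contradiction.

Now cover $Z\times U$ by finitely many of these product neighborhoods, with associated integers $n_1,n_2,\dots$. By homogeneity we may assume that all weights are at most $1$. For each neighborhood, apply the local statement to the points $(x_i,w_i)$ in its $Z$-factor, and take the union of the resulting subsets. Every pair $((x_i,w_i),u)$ lies in one of the neighborhoods. Hence \eqref{eq:spanner} holds with $m=\sum_jn_j$ and $C_0=\max_jn_j$. \qed

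\subsubsection{A bound on chains}

\begin{proposition}\label{prop:chain}
There are $K,C_1\ge1$ with the following property. If $0<\eps\le1$ and $(z_t,u_t)_{t\in[N]}$ is a sequence in $Z\times U$ with
\begin{equation}\label{eq:chain}
|\Gamma(z_t,u_t)|>K\max\Big\{\eps,\ \max_{s<t}|\Gamma(z_s,u_t)|\Big\}\qquad(t\in[N]),
\end{equation}
then $N\le C_1\log(2/\eps)$.
\end{proposition}

\begin{proof}
Suppose not. Condition \eqref{eq:chain} passes to subsequences, and $Z\times U$ is covered by finitely many sets of diameter $1/n$. So for each $n$ there are $\eps_n\in(0,1]$ and a sequence $(z_{n,t},u_{n,t})_{t\le N_n}$ of diameter at most $1/n$ that satisfies \eqref{eq:chain} with $K=n$ and $\eps=\eps_n$, and has length
\begin{equation}\label{eq:long}
N_n>n\log(2/\eps_n).
\end{equation}
Translate the limit of these sequences to the origin. There are $r_0>0$ and $M\ge1$ such that, for almost all $n$, every function $\gamma_{n,t}:=\Gamma(z_{n,t},\cdot)$ is holomorphic on $\mathbb D_{r_0}$ and bounded there by $M$.

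\emph{Step 1: the scale of a query.} Put $r_j:=2^{-j}r_0$ for $j\ge0$. A \emph{$j$-residual} of $(n,t)$ is a function
\[
\gamma_{n,t}-\sum_{s<t}q_s\gamma_{n,s},
\]
where the $q_s$ are holomorphic on $\mathbb D_{r_j}$, at most $3^j$ of them are non-zero, and $\sum_s\|q_s\|_{r_j}\le3^j$. Let $d_j(n,t)$ be the infimum of the norms $\|\cdot\|_{r_j}$ of the $j$-residuals.

Fix $j$. For almost all $n$ we have $n\ge2\cdot3^j$, and all $u_{n,t}$ lie in $\mathbb D_{r_j}$. By \eqref{eq:chain}, every $j$-residual then has modulus at least $|\gamma_{n,t}(u_{n,t})|/2\ge\eps_n$ at $u_{n,t}$. Therefore
\begin{equation}\label{eq:range}
\eps_n\le d_j(n,t)\le M\qquad\text{for almost all $n$ and all $t$.}
\end{equation}

\emph{Step 2: the scale stabilizes.} Let $H(n,t)$ be the least integer $H\ge1$ such that $d_j(n,t)\le Hd_{j+1}(n,t)$ for some $j\le H$, or $\infty$ if there is none. We claim that $\max_tH(n,t)$ is bounded by a constant for almost all $n$.

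Let $t_n$ attain this maximum. Put $v:=(\gamma_{n,t_n})_n$ and $d_j:=(d_j(n,t_n))_n\in\K$. Let $\Sc$ be the set of sequences $(\gamma_{n,s_n})_n$ with $s_n<t_n$ for almost all $n$. This is a tame family, or is empty. For $\tau\ne0$,
\begin{equation}\label{eq:member}
v\in\langle\Sc\cup\{\tau\}\rangle_p\iff d_j\preceq\tau\text{ for some }j.
\end{equation}
Indeed, a representation of $v$ has finitely many coefficients, all bounded on a fixed polydisc. For large $j$ it therefore gives $j$-residuals of norm $\preceq\tau$. Conversely, choose $j$-residuals of norm at most $2d_j$. They differ from $v$ by a combination of at most $3^j$ members of $\Sc$, and their quotient by $\tau$ lies in $\B_p$.

By Lemma~\ref{lem:finite} we may replace $\Sc$ in \eqref{eq:member} by a finite subset, and then apply Lemma~\ref{lem:least} with $\Sc'=\{1\}$. The resulting set $\Omega$ contains every $d_j$. By \eqref{eq:range}, it does not contain $(\eps_n/n)_n$. So it has a least element $\tau_0$. For some $j$ we then have $d_j\preceq\tau_0\preceq d_{j+1}$, which proves the claim. Let $H$ be the resulting constant.

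\emph{Step 3: few queries share a scale.} For each $j\le H$, the holomorphic functions on $\mathbb D_{r_j}$ bounded by $2$ form a totally bounded set for $\|\cdot\|_{r_{j+1}}$, by Montel's theorem. Partition this set into at most $Q$ classes of diameter less than $1/H$, where $Q$ does not depend on $n$.

Take $n$ such that the claim of Step 2 holds and \eqref{eq:range} holds for all $j\le H$. For each $t\le N_n$ choose
\begin{itemize}
\item an index $j\le H$ with $d_j(n,t)\le Hd_{j+1}(n,t)$,
\item the integer $l$ with $2^l\le d_j(n,t)<2^{l+1}$,
\item a $j$-residual $h_t$ with $\|h_t\|_{r_j}<2^{l+1}$.
\end{itemize}
Label $t$ by $j$, $l$ and the class of $2^{-l}h_t$. Suppose that $s<t$ have the same label. Since $2\cdot3^j+1\le3^{j+1}$, the function $h_t-h_s$ is a $(j+1)$-residual of $(n,t)$. Hence
\[
d_{j+1}(n,t)\le\|h_t-h_s\|_{r_{j+1}}<2^l/H\le d_j(n,t)/H,
\]
contrary to the choice of $j$. The labels are thus distinct, and
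\[
N_n\le(H+1)\,Q\,\big(2+\log_2(M/\eps_n)\big)
\]
for almost all $n$. This contradicts \eqref{eq:long}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:potential}}

\underline{Proof of (i):} The supremum defining $s_\mu$ can be restricted to a countable uniformly dense subset of $\D$. So $s_\mu$ is measurable, and the selection below can be made measurably.

Fix $M>0$, put $s:=\min\{s_\mu,M\}$ and $S:=\int s\,d\mu$, and suppose that $S>2C_0^2m(m+1)$. For each $x$ with $s(x)>0$, select $g_x\in\D$ with
\[
g_x(x)^2>\tfrac12s(x)\|g_x\|_\mu^2>0.
\]
Let $x_0,\dots,x_m$ be independent with law $s\,d\mu/S$. For $i\ne j$,
\[
\mathbb E\left[\frac{g_{x_i}(x_j)^2}{s(x_j)}\,\Big|\,x_i\right]\le\frac{\|g_{x_i}\|_\mu^2}S\le\frac2S\,\frac{g_{x_i}(x_i)^2}{s(x_i)}.
\]
Put $w_i:=s(x_i)^{-1/2}$. By Markov's inequality and a union bound over the $m(m+1)$ ordered pairs, with positive probability
\[
C_0\,w_j|g_{x_i}(x_j)|<w_i|g_{x_i}(x_i)|\qquad\text{for all }i\ne j.
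\]
Then no index can be omitted from the set $I$ in Theorem~\ref{thm:spanner}, although $|I|\le m$. Hence $S\le2C_0^2m(m+1)$, and we let $M\to\infty$.

\medskip\noindent
\underline{Proof of (ii):} We may assume $W>0$. Put $V_t(g):=\lambda+\sum_{s\le t}\|g\|_{\nu_s}^2$ and $\kappa:=1+K^2(1+\TS)$, with $K$ from Proposition~\ref{prop:chain}. Starting from $t_0:=0$, let $t_j$ be the first $t\le T$ for which $V_t(g)>\kappa V_{t_{j-1}}(g)$ for some $g\in\D$, and call such a function $g_j$. Suppose this defines $t_1<\dots<t_N$, and set $t_{N+1}:=T+1$.

Consider the rounds $t_{j-1}<t<t_j$, and let $\mu$ be the sum of their measures. For each such $t$ and every $g$,
\[
\|g\|_\mu^2\le V_{t_j-1}(g)\le\kappa V_{t_{j-1}}(g)\le\kappa V_{t-1}(g).
\]
Thus $\omega_t\le\kappa\int s_\mu\,d\nu_t$, and these rounds contribute at most $\kappa\TS$ in total. The left side of \eqref{eq:potential} is therefore at most $N+(N+1)\kappa\TS$.

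It remains to bound $N$. Let $\mu_j:=\sum_{t\le t_j}\nu_t$, and define $w_j:=(1+Ws_{\mu_j})^{-1/2}\in[0,1]$ on $\supp\mu_j$. Since $\int w_j^{-2}\,d\mu_j\le W(1+\TS)$, every $g\in\D$ satisfies
\begin{equation}\label{eq:twosided}
W\sup_{\supp\mu_j}w_j^2g^2\ \le\ \|g\|_{\mu_j}^2\ \le\ W(1+\TS)\sup_{\supp\mu_j}w_j^2g^2.
\end{equation}
By construction, $\|g_j\|_{\mu_j}^2>(\kappa-1)V_{t_{j-1}}(g_j)$. The right inequality in \eqref{eq:twosided} gives $x_j\in\supp\mu_j$ with
\[
w_j(x_j)^2g_j(x_j)^2>\frac{K^2}WV_{t_{j-1}}(g_j)\ge K^2\max\Big\{\frac\lambda W,\ \max_{i<j}w_i(x_i)^2g_j(x_i)^2\Big\}.
\]
The last step uses the left inequality in \eqref{eq:twosided} for $\mu_i\le\mu_{j-1}$. So the points $z_j=(x_j,w_j(x_j))$ and the parameters of the $g_j$ satisfy \eqref{eq:chain} with $\eps=\min\{1,\sqrt{\lambda/W}\}$. Proposition~\ref{prop:chain} gives $N\le C\log(2+W/\lambda)$. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}}

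Given a sequence as in \eqref{eq:eluder}, apply \eqref{eq:potential} with $\lambda=\eps'^2$ and $\nu_t$ the unit mass at $x_t$. Every $\omega_t$ is at least $1/2$, so
\[
N/2\le C\log(2+N/\eps^2)\le C\log(3N)+2C\log(1/\eps).
\]
This forces $N\le C'\log(2/\eps)$.

For a star of size $N$, let $\mu$ be the sum of the unit masses at its points. Then $s_\mu(x_t)\ge1/2$ for every $t$, so $N\le2\TS$. Finally, $s_\mu\ge\gamma^2/\eps^2$ almost everywhere on the set in \eqref{eq:dis}, and Markov's inequality applies. \qed

\subsubsection{Proof of Corollaries \ref{cor:bandit} and \ref{cor:active}}

\begin{proof}[Proof of Corollary \ref{cor:bandit}]
We use the following confidence bound from \cite{RV}. Suppose $\F$ takes values in an interval of length $B$ and has a uniform $\alpha$-cover of size $N_\alpha$. With probability at least $1-2\eta$, the least-squares estimates $\hat f_t$ satisfy, for all $t$,
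\[
\sum_{s<t}(\hat f_t-f^*)(x_s)^2\le8\log(N_\alpha/\eta)+2\alpha t\Big(8B+\sqrt{8\log(4t^2/\eta)}\Big).
\]
By (A1) and (A2), $f$ is Lipschitz, so $N_\alpha\le(C/\alpha)^P$ for $\alpha\le1$. With $\alpha=T^{-2}$ and $\eta=1/T$, the right side is at most $\beta:=C\log T$ for $t\le T$.

The algorithm chooses $(x_t,f_t)$ to maximize $h(x)$ over $x\in\X_t$ and $h\in\F$ with $\sum_{s<t}(h-\hat f_t)(x_s)^2\le\beta$. On the event above, $r_t\le(f_t-f^*)(x_t)$ and $\sum_{s<t}(f_t-f^*)(x_s)^2\le4\beta$. Hence $r_t^2\le\min\{B^2,(1+4\beta)\omega_t\}$, where $\omega_t$ is taken with unit masses and $\lambda=1$. Now \eqref{eq:potential} gives $\sum_tr_t^2\le C\log^2T$. The two regret bounds follow from the Cauchy--Schwarz inequality and from $r_t\le r_t^2/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:active}]
Let $\mu$ be the sum of the unit masses at the $x_i$, and put $s_i:=s_\mu(x_i)$. Call a set $I\subset\{i:s_i>0\}$ \emph{norming} if $|I|\le m$ and
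\[
\|g\|_\mu^2\le2\TS C_0^2\sum_{i\in I}g(x_i)^2/s_i\qquad\text{for all }g\in\D.
\]
For a probability vector $b$ on $[N]$, let $S_b:=\{i:s_i>0,\ b_i\le2s_i\}$. Then $\sum_{i\notin S_b}s_i\le1/2$, so
\[
\tfrac12\|g\|_\mu^2\le\sum_{i\in S_b}g(x_i)^2\le\TS\max_{i\in S_b}g(x_i)^2/s_i.
\]
By Theorem~\ref{thm:spanner}, $S_b$ contains a norming set $I$, and this set satisfies $\sum_{i\in I}b_i/s_i\le2m$. The minimax theorem for finite games then gives a random norming set with $\mathbb E\sum_{i\in I}b_i/s_i\le2m$ for all $b$ simultaneously.

Query the labels in $I$, and let $\hat f$ minimize $\sum_{i\in I}(h(x_i)-y_i)^2/s_i$ over $h\in\F$. Let $f^*$ be the best fit on the whole pool, with residuals $e_i$. By the triangle inequality,
\[
\sum_{i\in I}(\hat f-f^*)(x_i)^2/s_i\le4\sum_{i\in I}e_i^2/s_i.
\]
Therefore $\mathbb E\|\hat f-f^*\|_\mu^2\le16m\TS C_0^2\sum_ie_i^2$, and the claim holds with $C=2+32m\TS C_0^2$.
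\end{proof}

\subsection{Lower bounds}

All functions in this section depend only on the first input coordinate, so we take $\X=[0,1]$.

\subsubsection{Proof of Theorem \ref{thm:lower}}

\underline{Proof of (i):} Let $h$ be the $(L-1)$-fold composition of $\sigma$. Since $\sigma$ is constant on no interval, the range of $h$ contains an interval $[y,y+\eta]$ with $\eta>0$. For some $\alpha_0>0$, the class contains $\alpha(h-y)$ whenever $|\alpha|\le\alpha_0$.

Choose $x_t$ with $h(x_t)-y=2^{t-N}\eta$, and let
\[
g_t:=\tfrac32\eps\,2^{N-t}\eta^{-1}(h-y).
\]
Then $g_t(x_t)=\frac32\eps$ and $\sum_{s<t}g_t(x_s)^2\le\frac34\eps^2$. All $g_t$ belong to the class as long as $2^N\eps\le\alpha_0\eta$.

\medskip\noindent
\underline{Proof of (ii):} For small $\delta>0$, consider the finite difference
\[
\varphi_\delta(y):=2^{-k-1}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\sigma\big(y_0+y+(1-j)\delta\big).
\]
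Fix a small $\eta\in(0,1/2)$. If $(k+1)\delta\le|y|\le\eta$, all arguments lie on one side of $y_0$, so $|\varphi_\delta(y)|\le C\delta^{k+1}$. At $y=0$, only the argument with $j=0$ exceeds $y_0$. Hence
\[
\varphi_\delta(0)=2^{-k-1}(\sigma_+-\sigma_-)(y_0+\delta)+\mathcal O(\delta^{k+1}),
\]
and $|\varphi_\delta(0)|>c_1\delta^k$ for some $c_1>0$ and all small $\delta$.

Define $\delta$ by $\eps=c_1\delta^k$. Take the points $x_i=i(k+1)\delta$ in $[0,\eta]$ and the networks $g_i:=\varphi_\delta(\cdot-x_i)$. Then $|g_i(x_i)|>\eps$, while
\[
\sum_{j\ne i}g_i(x_j)^2\le C\delta^{2k+1}\le\eps^2
\]
for small $\delta$. There are at least $\eta/((k+1)\delta)$ such points. \qed

\subsubsection{Proof of Proposition \ref{prop:separation}}

Let $V$ be the span of the units $x\mapsto\sigma(wx+b)$ with $|w|,|b|\le1$. Differentiating $j$ times at $w=0$ shows that the closure of $V$ in $\mathcal C^1([0,1])$ contains $x^j\sigma^{(j)}(b)$. No derivative of $\sigma$ vanishes identically on $[-1,1]$, so this closure contains all polynomials. It follows that a member of $V$ can be given any prescribed values and first derivatives at finitely many points.

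\medskip\noindent
\underline{Proof of (i):} Suppose such a representation exists. We may take $\psi$ non-decreasing. Choose distinct points $x_0,\dots,x_k$ and a non-zero vector $\xi$ with $\sum_i\xi_i\phi(x_i)=0$. By the interpolation property, some unit $h$ has $\sum_i\xi_ih(x_i)\ne0$.

The class contains the constants in $[-1,1]$, so $\psi$ takes all these values. Hence $\chi(y):=\inf\{t:\psi(t)\ge y\}$ is finite and strictly increasing on $(-1,1)$. Moreover $\psi^{-1}(y)=\{\chi(y)\}$ for all but countably many $y$ in this interval. For small $\alpha$ and $|c|<1/2$ we have $\alpha h+c\in\F$. Thus, for each small $\alpha$,
\[
\sum_i\xi_i\,\chi(\alpha h(x_i)+c)=0\qquad\text{for all but countably many }c\in(-1/2,1/2).
\]
Integrate in $c$ against a non-zero smooth function $\varrho\ge0$ with compact support in $(-1/2,1/2)$. We obtain $\sum_i\xi_i\tilde\chi(\alpha h(x_i))=0$, where $\tilde\chi(y):=\int\chi(y+c)\varrho(c)\,dc$ is smooth near $0$ and $\tilde\chi'(0)=\int\varrho\,d\chi>0$. Differentiating at $\alpha=0$ gives $\sum_i\xi_ih(x_i)=0$, a contradiction.

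\medskip\noindent
\underline{Proof of (ii):} The class $\F$ is symmetric and contains every unit, so $\mathcal G$ contains all sufficiently small multiples of any given member of $V$. Fix $k$ and distinct points $y_1,\dots,y_k\in(0,1)$. Functions in $V$ that equal $1$ at one of these points and $0$ at the others show that $\Sdim(\mathcal G,\eps)\ge k$ for small $\eps$.

Next choose $h_i\in V$ with $h_i(y_l)=0$ and $h_i'(y_l)=\mathbf 1\{i=l\}$. For a small enough $\delta_0$ and all $0<\delta\le\delta_0$,
\[
\big|h_i(y_l+\delta)-\delta\,\mathbf 1\{i=l\}\big|\le\frac{\delta}{4\sqrt k}.
\]
Put $\delta_t:=4^{t-N}\delta_0$ for $t\in[N]$. Order the $kN$ points $y_i+\delta_t$ first by $t$ and then by $i$, and assign to $y_i+\delta_t$ the function $(2\eps/\delta_t)h_i$.

This function is at least $\frac32\eps$ at its own point. The sum of its squares at earlier points is at most
\[
4\eps^2\cdot\frac{25}{16}\cdot\frac1{15}+4\eps^2\cdot\frac{k}{16k}\cdot\frac{16}{15}<\eps^2,
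\]
where the first term counts the points near $y_i$ and the second counts all others. All these functions lie in $\mathcal G$ provided $4^N\eps$ is below a positive constant that depends on $k$. Hence
\[
\liminf_{\eps\to0}\frac{\Edim(\mathcal G,\eps)}{\log_4(1/\eps)}\ge k,
\]
and $k$ was arbitrary. \qed

\end{document}
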